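\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\indep}{\perp\mkern-8mu\perp}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathscr P}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\HH}{\mathbb H}
\newcommand{\fin}{\hfill$\Box$\par\medskip}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\prf}[1]{\par\medskip\noindent{\it #1}\par}

\begin{document}
\title{\bf Identification and efficient estimation of population-average hazard ratios under additive unmeasured confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hazard ratio of a marginal structural Cox model compares a whole population under two levels of a treatment. Mart\'inez-Camblor, MacKenzie and O'Malley stated that an instrumental variable version of the Cox score estimates it consistently, whether or not the treatment is binary. We show that their hypotheses do not identify this parameter. We then obtain consistency, and efficiency, for a different estimator in the model for which the score was first proposed, where the confounders act additively on the hazard. The treatment may be discrete, continuous or multivariate, and the instrument need only be valid given covariates. We give two sharp conditions, which involve only the distribution of the treatment, the instrument and the covariates. The first yields global identification and the second nonsingular information. For a binary treatment both reduce to dependence between the treatment and the instrument given the covariates. For a continuous treatment both can hold with one binary instrument. Under these conditions and product-rate conditions on nuisance estimators, our estimator is root-$n$ consistent, asymptotically normal and semiparametrically efficient.
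\end{abstract}

\section{Introduction}

Treatment effects on time-to-event outcomes are most often reported as hazard ratios \cite{cox72}. The marginal structural Cox model \cite{hernan00} gives this number a causal meaning by imposing proportional hazards on the survival curves that the population would have under each treatment. When some confounders are not measured, these curves differ from the observed ones, and one may try to recover them with an instrumental variable (IV).

MacKenzie et al.\ \cite{mac14} considered an omitted confounder that adds a term to the hazard, and proposed replacing the treatment by the instrument in the Cox score. Wang et al.\ \cite{wang23} pointed out that this equation is only approximately unbiased, and that it does not accommodate instruments which are valid only given covariates (see also \cite{rejoinder}). Mart\'inez-Camblor, MacKenzie and O'Malley \cite[Theorems 2 and 3]{mmo} nevertheless stated that its root is consistent and asymptotically normal for general treatments and instruments, under their own IV conditions and without additivity.

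Consistent estimators are known under other restrictions. Wang et al.\ \cite{wang23} treat a binary treatment and a binary instrument which does not interact additively with the confounder in the treatment model. Restrictions of this kind on treatment assignment have led to multiply robust estimators \cite{baer23}, to methods for time-varying treatments \cite{tmc18,cui23}, and to estimators of dose-response curves \cite{chen26}. Tedesco et al.\ \cite{tedesco25} assume rank invariance, with a discrete treatment and an instrument having as many levels. Hazard ratios among the treated \cite{mart19} and among compliers \cite{kianian21} are different parameters. The work closest to ours is that of Martinussen et al.\ \cite{mart17}. They estimate a cumulative hazard difference which is linear in the treatment, by reweighting the survivors so as to remove the treatment effect. For a binary treatment their model contains ours, but their theory requires the instrument to remain relevant among the survivors at every time. For a non-binary dose, the hazard difference of a Cox model is not linear in the treatment.

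Here we first show that the consistency theorem of \cite{mmo} cannot hold as stated, for its estimator or for any other, so that some restriction has to be added. We adopt the additive confounding of \cite{mac14} and use no model for treatment assignment. We determine which treatment-instrument distributions guarantee identification and which guarantee nonsingular information. We then construct an estimator which is globally consistent and attains the semiparametric efficiency bound. Covariates are allowed, and censoring may depend on all the observed variables. To our knowledge, no consistent estimator was available in this model for a continuous treatment, and no efficient estimator for any treatment. We borrow the reweighting idea from \cite{mart17}, augmented censoring weights from \cite{rr92}, cross-fitting from \cite{dml}, indicator instruments from \cite{dl04}, and the regularized weighting of a continuum of moments from \cite{cf00}.

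Section \ref{frame} sets out the notation and assumptions. Section \ref{marginal} contains the counterexamples and the identification theorem. Section \ref{iv} defines the estimators and gives their large-sample theory, and Section \ref{disc} discusses their scope. All proofs are in the Appendix.

\section{General framework and notation}\label{frame}

The treatment $X$ takes values in a compact set ${\cal X}\subset\mathbb R^p$. Let $W$ be a vector of instruments, let $Q$ be a possibly empty vector of measured covariates, and put $V=(X,W,Q)$. The variable $U$ collects all the confounders, including $Q$. The potential failure time $T(x)$ has conditional survival function
\[
S_x(t|u)=\Prob\{T(x)>t\mid U=u\}=\exp\Big\{-\int_0^t\lambda_x(s;u)\,ds\Big\}.
\]
The actual failure time $T=T(X)$ is censored at a time $C\le\tau$, where $\tau<\infty$ is the end of the study. We observe $n$ independent copies of $(Z,\Delta,V)$, where $Z=\min(T,C)$ and $\Delta=I(T\le C)$, and we write $\Pn$ for the sample mean. Put $N(t)=\Delta I(Z\le t)$ and $Y(t)=I(Z\ge t)$. Let $S(t|V)$ and $\lambda(t|V)$ be the survival and hazard functions of $T$ given $V$, and let $G(t|V)=\Prob\{C\ge t\mid V\}$. All statements refer to $t\in[0,\tau]$ and $x\in{\cal X}$.

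\head{Assumption 1.} $\Prob\{T>t\mid V,U\}=S_X(t|U)$.
\head{Assumption 2.} $\E\{S_x(t|U)\mid W,Q\}=\E\{S_x(t|U)\mid Q\}$.
\head{Assumption 3.} For $x_1,x_2\in{\cal X}$, the difference $\lambda_{x_1}(t;u)-\lambda_{x_2}(t;u)$ does not depend on $u$.
\head{Assumption 4.} $T\indep C\mid V$. For some $c_0>0$, $G(t|V)\ge c_0$ and $c_0\le\lambda_x(t;u)\le1/c_0$.
\medskip

Assumption 1 says that $U$ accounts for the confounding and that $W$ has no direct effect. Assumption 2 says that, up to time $\tau$, each $T(x)$ is independent of $W$ given $Q$. It holds if $W\indep U\mid Q$. Assumption 3 is additive confounding. It specifies neither the dimension and distribution of $U$ nor the form of its effect over time. Under Assumption 4, $S(t|V)$ is identified and $M(t)=N(t)-\int_0^tY(s)\lambda(s|V)ds$ is a martingale.

The part of an integrable variable $f$ explained by the instrument is denoted by
\[
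\Pi f=\E\{f\mid W,Q\}-\E\{f\mid Q\}.
\]

\section{The marginal structural Cox model}\label{marginal}

We assume that
\begin{equation}\label{msm}
S_x(t):=\E\{S_x(t|U)\}=\exp\{-\Lambda_0(t)e^{\beta^\top x}\},\qquad \Lambda_0(t)=\int_0^t\lambda_0(s)ds,
\end{equation}
where $\Lambda_0$ is unknown and $\beta$ is interior to a compact convex set $B\subset\mathbb R^p$. For scalar $X$ and $W$, the score studied in \cite{mac14,mmo} is
\[
\mathscr U_n^W(b)=\sum_{i=1}^n\int\Big\{W_i-\frac{\sum_jW_jY_j(t)e^{bX_j}}{\sum_jY_j(t)e^{bX_j}}\Big\}dN_i(t).
\]
Theorem 2 of \cite{mmo} asserts that its root is consistent under (\ref{msm}), an integrability condition, and
\begin{equation}\label{old}
W\indep(T,C)\mid X,\qquad W\indep U\mid X,\qquad U\indep C,\qquad W\text{ and }X\text{ dependent}.
\end{equation}

\head{Theorem 1.} (a) There are models with finitely-valued $(X,W,U)$, one for each $\beta$ in an interval, which satisfy (\ref{msm}), (\ref{old}), Assumptions 1, 2 and 4 and $W\indep U$, and which all give the same distribution to the observed data. Hence no estimator is consistent under the hypotheses of \cite[Theorem 2]{mmo}.

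(b) There is a model satisfying (\ref{msm}) and Assumptions 1--4, with binary and dependent $X$ and $W$, $W\indep U$ and $C=\tau$, in which no sequence of roots of $\mathscr U_n^W$ is consistent.\fin

The proof in \cite{mmo} uses the average (\ref{msm}) as if it were the survival function of $T$ given $(X,W)$. Under confounding these are different functions. Part (b) is an explicit instance of the bias noted in \cite{wang23}.

An exact equation is obtained as follows. By Assumption 3, $S_{x_1}(t|U)/S_{x_2}(t|U)$ is not random, so it equals $S_{x_1}(t)/S_{x_2}(t)$. Therefore $\zeta(t,U)=S_x(t|U)/S_x(t)$ does not depend on $x$, and it has mean one. By Assumption 1,
\[
r(t,V):=S(t|V)\exp\{\Lambda_0(t)e^{\beta^\top X}\}=\E\{\zeta(t,U)\mid V\}.
\]
Assumption 2 now shows that $(b,L)=(\beta,\Lambda_0)$ solves
\begin{equation}\label{mom}
\E\big[S(t|V)\exp\{L(t)e^{b^\top X}\}\big]=1,\qquad \Pi\big[S(t|V)\exp\{L(t)e^{b^\top X}\}\big]=0,\qquad t\in[0,\tau].
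\end{equation}
We write $\mu(t,Q)=\E\{r(t,V)\mid Q\}=\E\{r(t,V)\mid W,Q\}$. The situation used in the proof in \cite{mmo} is the special case $r\equiv1$.

The system (\ref{mom}) is nonlinear and depends on the unknown confounding. Even so, uniqueness of its solution can be guaranteed from the distribution of $V$ alone. Define
\[
\kappa_b=\frac{\Pi e^{b^\top X}}{\E\{e^{b^\top X}\}},
\]
a function of $(W,Q)$, and let $\nabla\kappa_b$ be its gradient in $b$. Our relevance conditions are:

\head{(R1)} $\E\{(\kappa_b-\kappa_\beta)^2\}>0$ for every $b\in B\setminus\{\beta\}$.
\head{(R2)} $\E\{\nabla\kappa_\beta\nabla\kappa_\beta^\top\}$ is nonsingular.

\head{Theorem 2.} (a) Under (\ref{msm}), Assumptions 1--4 and (R1), the pair $(\beta,\Lambda_0)$ is the only solution of (\ref{mom}) with $b\in B$.

(b) Conversely, fix any distribution of $V$ such that $\kappa_b=\kappa_\beta$ for some $b\ne\beta$. There is a law of $T$ given $V$, with hazard bounded away from zero and infinity, under which (\ref{mom}) has solutions $(\beta,\Lambda_0)$ and $(b,L)$. Suppose also that, under both $\beta$ and $b$, no hazard ratio between two points of ${\cal X}$ exceeds 2. Then each of these solutions is the true parameter of a model which satisfies (\ref{msm}) and Assumptions 1--4 and generates this law.\fin

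The bound 2 serves only to keep all the counterfactual hazards of the construction positive. Part (b) shows that dependence between $W$ and $X$ is not enough in general. For instance, if $Q$ is empty and $X$ is symmetric about zero given $W$, with a spread that depends on $W$, then $\kappa_b=\kappa_{-b}$. The conditions do hold in common designs.

\head{Corollary 1.} (R1) and (R2) hold for every $\beta$ in each of the following cases.
\begin{enumerate}
\item[(i)] $X\in\{0,1\}$, and $X$ and $W$ are not independent given $Q$.
\item[(ii)] $X$ is scalar, and $\E\{f(W,Q)\mid X\}$ is a monotone, not almost surely constant function of $X$ for some bounded $f$ with $\E\{f(W,Q)\mid Q\}=0$.
\item[(iii)] $X=f(W)+\epsilon$, where $W\indep(\epsilon,Q)$ and $f(W)$ has a nonsingular covariance matrix.\hfill$\Box$
\end{enumerate}

Case (ii) includes, without covariates, a continuous dose and a binary instrument for which $\Prob\{W=1\mid X=x\}$ increases with $x$. In case (iii), $\epsilon$ may depend on $U$ in any way. No case requires the instrument to remain relevant among the survivors throughout follow-up.

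\section{Estimation of the causal marginal hazard ratio}\label{iv}

To handle censoring we use the augmented survival indicator \cite{rr92}
\begin{equation}\label{A}
A(t)=S(t|V)\Big\{1-\int_0^t\frac{dN(s)-Y(s)\lambda(s|V)ds}{S(s|V)G(s|V)}\Big\},
\end{equation}
which satisfies $\E\{A(t)\mid V\}=S(t|V)$. Let $m$ be the dimension of $(W,Q)$. For $\omega\in\mathbb R^m$, put
\[
a_\omega=I\{(W,Q)\le\omega\}-p_\omega(Q),\qquad p_\omega(Q)=\Prob\{(W,Q)\le\omega\mid Q\},
\]
with componentwise inequalities. Fix a probability measure $\pi$ with a positive density on $\mathbb R^m$. Let $\HH=L^2([0,\tau]\times\mathbb R^m,dt\times\pi)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For vectors of elements of $\HH$, $\langle\cdot,\cdot\rangle$ denotes the vector or matrix of inner products.

Split the sample into a fixed number of folds of comparable size. For the subjects in each fold, use the other folds to obtain estimates $\hat\lambda$, $\hat G$, $\hat p_\omega$ and $\hat\mu$. We assume that they are truncated so that $0\le\hat\lambda,\hat\mu\le K$, $1/K\le\hat G\le1$ and $0\le\hat p_\omega\le1$, for a constant $K$. With $\hat S=\exp(-\int\hat\lambda)$, they give $\hat A$ and $\hat a_\omega$. Define
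\begin{align*}
\hat F(t,b,\ell)&=\Pn\big[\hat A(t)\exp(\ell e^{b^\top X})\big],\\
\hat H(t,\omega,b,\ell)&=\Pn\big[\hat a_\omega\{\hat A(t)\exp(\ell e^{b^\top X})-\hat\mu(t,Q)\}\big].
\end{align*}
Let $\hat L_b(t)$ be a root of $\hat F(t,b,\cdot)=1$ closest to zero, or zero if there is none. The corrected score and our first estimators are
\[
\hat\Psi(b)(t,\omega)=\hat H(t,\omega,b,\hat L_b(t)),\qquad \tilde\beta\in\mathop{\rm argmin}_{b\in B}\|\hat\Psi(b)\|,\qquad\tilde\Lambda=\hat L_{\tilde\beta}.
\]

Their limit law involves the following quantities:
\begin{gather*}
R(t)=A(t)\exp\{\Lambda_0(t)e^{\beta^\top X}\},\\
m_0(t)=\E\{r(t,V)e^{\beta^\top X}\mid W,Q\},\qquad m_1(t)=\E\{r(t,V)Xe^{\beta^\top X}\mid W,Q\},\\
\gamma(t,\omega)=\frac{\E\{a_\omega m_0(t)\}}{\E\{m_0(t)\}},\qquad D(t,\omega)=\Lambda_0(t)\,\E[\{a_\omega-\gamma(t,\omega)\}m_1(t)],\\
\psi(t,\omega)=a_\omega\{R(t)-\mu(t,Q)\}-\gamma(t,\omega)\{R(t)-1\}.
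\end{gather*}
By (\ref{mom}), $\psi$ is a bounded random element of $\HH$ with mean zero. Its covariance operator is $\Omega f=\E\{\langle f,\psi\rangle\psi\}$. To estimate these quantities, put $\hat D=\nabla\hat\Psi(\tilde\beta)$ and let $\hat\gamma$ be $\partial_\ell\hat H/\partial_\ell\hat F$ evaluated at $(\tilde\beta,\tilde\Lambda(t))$. Obtain $\hat\psi$ by substituting $\hat a_\omega,\hat A,\hat\mu,\hat\gamma,\tilde\beta,\tilde\Lambda$ in $\psi$, and put $\hat\Omega f=\Pn\{\langle f,\hat\psi\rangle\hat\psi\}$.

Let $d_\lambda,d_G,d_a,d_\mu$ be the $L^2$ errors of $\hat\lambda,\hat G,\hat p_\omega,\hat\mu$, maximized over the folds. The norms are taken with respect to the law of $V$ times $dt$, or times $\pi$ in the case of $\hat p_\omega$. Put
\[
d_n=d_\lambda+d_G+d_a+d_\mu,\qquad\rho_n=d_\lambda d_G+d_ad_\mu.
\]

\head{Assumption 5.} For a deterministic sequence $\delta_n\to0$ with $\delta_n\ge n^{-1/2}$, we have $d_n=O_P(\delta_n)$ and $\rho_n=O_P(n^{-1/2}\delta_n)$.

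\head{Theorem 3.} Assume (\ref{msm}), Assumptions 1--4, (R1) and $d_a+d_\lambda d_G=o_P(1)$.

(a) $|\tilde\beta-\beta|+\sup_t|\tilde\Lambda(t)-\Lambda_0(t)|=o_P(1)$.

(b) If (R2) holds, this error is $O_P(n^{-1/2}+\rho_n)$.

(c) If (R2) and Assumption 5 hold, then
\[
\sqrt n\,(\tilde\beta-\beta)\stackrel{\cal L}{\longrightarrow}\mathscr N\big(0,\ \langle D,D\rangle^{-1}\langle D,\Omega D\rangle\langle D,D\rangle^{-1}\big),
\]
and substituting $\hat D$ and $\hat\Omega$ gives a consistent estimator of the covariance matrix.\fin

Assumption 5 amounts to $d_n=o_P(1)$ and $\rho_n=o_P(n^{-1/2})$, so it holds if all four errors are $o_P(n^{-1/4})$. Often much less is needed. Without covariates we take $\hat\mu=1$ and let $\hat p_\omega$ be an empirical distribution function, so that $d_\mu=0$ and $d_a=O_P(n^{-1/2})$. Suppose also that $d_G=O_P(n^{-1/2})$, as for the Kaplan--Meier estimator when censoring does not depend on $V$. Then $\tilde\beta$ is root-$n$ consistent for any $\hat\lambda$, and (c) holds if $\hat\lambda$ is consistent at any rate. With covariates, parts (a) and (b) still allow $\hat\mu=1$. A pilot fit in the training folds can thus supply values of $R(t)$ to be regressed on $Q$.

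The estimator $\tilde\beta$ ignores the correlation between its equations. One further step accounts for it. For a deterministic $\varepsilon_n>0$, put
\[
\hat f=(\hat\Omega+\varepsilon_n)^{-1}\hat D,\qquad\hat{\cal I}=\langle\hat f,\hat D\rangle,\qquad\hat\beta=\tilde\beta-\hat{\cal I}^{-1}\langle\hat f,\hat\Psi(\tilde\beta)\rangle.
\]
Since $\hat\Omega$ has rank at most $n$, $\hat f$ is found from a finite linear system. In the next result, information and regularity refer to the smooth submodels specified in the proof.

\head{Theorem 4.} Consider the model defined by (\ref{msm}) and Assumptions 1--4.

(a) Whether or not $G$ is known, the efficient information for $\beta$ is
\[
{\cal I}=\lim_{\varepsilon\downarrow0}\,\langle(\Omega+\varepsilon)^{-1}D,D\rangle.
\]
Given $\beta$ and the distribution of $V$, the matrix ${\cal I}$ is nonsingular at all the corresponding laws of the model if and only if (R2) holds.

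(b) Assume (R1), (R2) and Assumption 5, and let $\varepsilon_n\to0$ with $\delta_n/\varepsilon_n^2\to0$. Then $\hat\beta$ is regular, $\hat{\cal I}\to{\cal I}$ in probability, and
\[
\sqrt n\,(\hat\beta-\beta)\stackrel{\cal L}{\longrightarrow}\mathscr N(0,{\cal I}^{-1}).
\]
No regular estimator has a smaller asymptotic covariance matrix.\fin

No condition on the eigenvalues of $\Omega$ is required. The choice $\varepsilon_n=1/\log n$ is valid whenever $\delta_n$ is a negative power of $n$.

\section{Discussion}\label{disc}

The aim of \cite{mmo} was an IV estimator of the population-average hazard ratio that is not confined to binary treatments and instruments. Theorem 1 shows that this aim cannot be reached under the hypotheses used there. Theorems 2--4 reach it under additive confounding, with sharp relevance conditions and the smallest asymptotic variance among regular estimators. Since $\kappa_b$ does not involve the outcome, these conditions can be examined before any survival data are analyzed.

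Assumption 3 is a substantive restriction. It holds automatically when the treatment has no effect at any value of $U$. Otherwise it neither implies nor follows from the no-interaction condition of \cite{wang23} or the rank invariance of \cite{tedesco25}. In particular, our results do not cover the rank-preserving design simulated in \cite{mmo}. We have also assumed a bounded treatment, bounded hazards and a finite follow-up period. The results are asymptotic at a fixed law, and we have not studied finite-sample behavior or sequences of weak instruments.

\section*{Appendix}
\subsection*{Proofs of the results}

Below, $K$ denotes a constant which may change from line to line.

\prf{Proof of Theorem 1.}
In both parts $Q$ is empty, $C=\tau=1$, and $W$ and $U$ are independent Bernoulli$(1/2)$ variables.

(a) Obtain $X_1$ from $W$ and $X_2$ from $U$ by flipping each independently with probability $1/4$, and let $X=X_1+2X_2$. Put $k(x,u)=-1$ if $u=\lfloor x/2\rfloor$ and $k(x,u)=3$ otherwise. Define
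\[
S_x(t|u)=e^{-t}+k(x,u)\{\exp(-te^{\beta x})-e^{-t}\},\qquad t\le1.
\]
For all small $|\beta|$, these functions are positive and their hazards lie in $[1/2,2]$. Continue them after $t=1$ with hazard $e^{\beta x}$, and generate $T$ according to Assumption 1. Since $\E\{k(x,U)\}=1$, model (\ref{msm}) holds for all $t\ge0$ with $\Lambda_0(t)=t$.

The pairs $(W,X_1)$ and $(U,X_2)$ are independent and $X$ determines $(X_1,X_2)$. Hence $W\indep(U,T)\mid X$, and (\ref{old}) holds. The integrability condition of \cite{mmo} holds because $W$ and $X$ are bounded. Finally, $\E\{k(X,U)\mid X,W\}=-3/4+3/4=0$. So $S(t|V)=e^{-t}$ on $[0,1]$, whatever the value of $\beta$.

(b) Let $X=WU$, $\beta>0$ and $\lambda_x(t;u)=e^{\beta x}+h(t,u)$, where $h(t,u)=u-1/(1+e^t)$. Then $\zeta(t,u)=2e^{-ut}/(1+e^{-t})$ has mean one. Thus (\ref{msm}) and Assumptions 1--4 hold with $\Lambda_0(t)=t$, and $\E\{\zeta(t,U)h(t,U)\}=0$. Put $\bar w(t)=\E\{WY(t)e^{\beta X}\}/\E\{Y(t)e^{\beta X}\}<1$. By the Glivenko--Cantelli theorem, $\mathscr U_n^W(\beta)/n$ converges in probability to
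\[
\E\int_0^1\{W-\bar w(t)\}dN(t)=\int_0^1\E[\{W-\bar w(t)\}S_X(t)\zeta(t,U)h(t,U)]\,dt.
\]
Because $W\indep U$, the last integrand vanishes if $S_X$ is replaced by $S_0$. The limit is therefore
\[
\frac14\int_0^1\{1-\bar w(t)\}\{S_1(t)-S_0(t)\}\zeta(t,1)h(t,1)\,dt<0.
\]
The derivative of $\mathscr U_n^W/n$ is at most one in absolute value, since it is an average of covariances of binary variables. So, with probability tending to one, there is no root in a fixed neighborhood of $\beta$.\fin

The following lemma turns solutions of (\ref{mom}) into causal models.

\head{Lemma 1.} Suppose that a law of $(T,V)$ satisfies (\ref{mom}) at $(b,L)$, where $L$ is Lipschitz, and that
\begin{equation}\label{cf}
\lambda(t|V)+L'(t)(e^{b^\top x}-e^{b^\top X})
\end{equation}
takes its values in a compact subinterval of $(0,\infty)$. Then this law is generated by a model satisfying (\ref{msm}) with parameter $(b,L)$ and Assumptions 1--4, for any censoring law allowed by Assumption 4. Conversely, under (\ref{msm}) and Assumptions 1--4, expression (\ref{cf}) at $(\beta,\Lambda_0)$ lies in $[c_0,1/c_0]$.

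\prf{Proof.}
Take $U=V$ and let $\lambda_x(t;U)$ be (\ref{cf}). Then
\[
S_x(t|U)=S(t|V)\exp\{L(t)e^{b^\top X}\}\exp\{-L(t)e^{b^\top x}\}.
\]
Assumptions 1, 3 and 4 are immediate, and (\ref{mom}) gives (\ref{msm}) and Assumption 2. For the converse, $\lambda(t|V)=\E\{\lambda_X(t;U)\mid V,T\ge t\}$ and $\lambda_x(t;U)-\lambda_X(t;U)=\lambda_0(t)(e^{\beta^\top x}-e^{\beta^\top X})$. Hence (\ref{cf}) equals $\E\{\lambda_x(t;U)\mid V,T\ge t\}$.\fin

\prf{Proof of Theorem 2.}
(a) The function $F(t,b,\ell)=\E\{S(t|V)\exp(\ell e^{b^\top X})\}$ increases strictly from zero to infinity in $\ell$. So the first equation in (\ref{mom}) has a unique solution $L_b(t)$, and $L_\beta=\Lambda_0$. Since $e^{-t/c_0}\le S(t|V)\le1$, we have $0\le L_b(t)\le Kt$. Uniformly in $V$ and $b\in B$,
\[
S(t|V)\exp\{L_b(t)e^{b^\top X}\}=S(t|V)+L_b(t)e^{b^\top X}+O(t^2).
\]
Taking expectations gives $L_b(t)\E\{e^{b^\top X}\}=\Prob\{T\le t\}+O(t^2)$. Applying $\Pi$ then gives
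\[
\Gamma_b(t):=\Pi\big[S(t|V)\exp\{L_b(t)e^{b^\top X}\}\big]=\Pi S(t|V)+\Prob\{T\le t\}\kappa_b+O(t^2).
\]
We know that $\Gamma_\beta(t)=0$. Subtracting removes the term $\Pi S(t|V)$ and leaves
\begin{equation}\label{key}
\Gamma_b(t)=\Prob\{T\le t\}(\kappa_b-\kappa_\beta)+O(t^2).
\end{equation}
Now $\Prob\{T\le t\}\ge1-e^{-c_0t}$. By (R1), for each $b\ne\beta$ the variable $\Gamma_b(t)$ is nonzero in $L^2$ for all sufficiently small $t>0$. Hence the second equation in (\ref{mom}) fails.

(b) Put $\theta_1(x)=e^{\beta^\top x}/\E\{e^{\beta^\top X}\}$ and $\theta_2(x)=e^{b^\top x}/\E\{e^{b^\top X}\}$. Let $\nu=\theta_1(X)-\theta_2(X)$, $\bar\nu=\E\{\nu\mid Q\}$ and $\tilde\nu=\nu-\bar\nu$. Then $\E\{\bar\nu\}=0$, and $\kappa_b=\kappa_\beta$ means that $\E\{\tilde\nu\mid W,Q\}=0$.

The function $\chi(z)=z/(e^z-1)$ is smooth and positive, with $\chi(0)=1$, $\chi'(0)=-1/2$ and $\chi(z)e^z=\chi(z)+z$. Consequently, for every $s$,
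\begin{equation}\label{chi}
\E\{\chi(s\tilde\nu)e^{s\tilde\nu}\mid W,Q\}=\E\{\chi(s\tilde\nu)\mid W,Q\},\qquad\E\{\chi(s\bar\nu)e^{s\bar\nu}\}=\E\{\chi(s\bar\nu)\}.
\end{equation}
For a small $\alpha>0$ and $s=\alpha t$, define
\[
S(t|V)=e^{-s\theta_2(X)}\,\frac{\chi(s\tilde\nu)}{\E\{\chi(s\tilde\nu)\mid W,Q\}}\,\frac{\chi(s\bar\nu)}{\E\{\chi(s\bar\nu)\}}.
\]
This function equals one at $t=0$. Its hazard is $\alpha\{\theta_1(X)/2+\theta_2(X)/2+O(\alpha)\}$, uniformly on $[0,\tau]$, so it is a survival function of the required kind. By (\ref{chi}),
\[
\E\{S(t|V)e^{s\theta_2(X)}\mid W,Q\}=\frac{\chi(s\bar\nu)}{\E\{\chi(s\bar\nu)\}},\qquad
\E\{S(t|V)e^{s\theta_1(X)}\mid W,Q\}=\frac{\chi(s\bar\nu)e^{s\bar\nu}}{\E\{\chi(s\bar\nu)\}}.
\]
Both are functions of $Q$ with mean one. So (\ref{mom}) holds at $(b,L)$ and at $(\beta,\Lambda_0)$, with $L(t)=\alpha t/\E\{e^{b^\top X}\}$ and $\Lambda_0(t)=\alpha t/\E\{e^{\beta^\top X}\}$.

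At $(\beta,\Lambda_0)$, expression (\ref{cf}) equals $\alpha\{\theta_1(x)-\theta_1(X)/2+\theta_2(X)/2+O(\alpha)\}$. If $\theta_1(X)\le2\theta_1(x)$, it is bounded away from zero for small $\alpha$. The same holds at $(b,L)$ by symmetry, and Lemma 1 applies.\fin

\prf{Proof of Corollary 1.}
(i) Here $\kappa_b=\Pi X\cdot(e^b-1)/\{1+(e^b-1)\E X\}$. The first factor is nonzero in $L^2$ and the second has a positive derivative.

(ii) We have $\E\{f\kappa_b\}=\E\{fe^{bX}\}/\E\{e^{bX}\}$. Its derivative is the covariance of $\E\{f\mid X\}$ and $X$ under the law tilted by $e^{bX}$. By monotonicity, this covariance is nonzero and has the same sign for all $b$.

(iii) Both $f(W)$ and $\epsilon$ are bounded, being independent with a bounded sum. We have $\E\{\kappa_b\mid W\}=e^{b^\top f(W)}/\E\{e^{b^\top f(W)}\}-1$. If $\kappa_b=\kappa_\beta$, then $(b-\beta)^\top f(W)$ is constant, so $b=\beta$. If $v^\top\nabla\kappa_\beta=0$, then $v^\top f(W)$ is constant, so $v=0$.\fin

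We now prepare the proofs of Theorems 3 and 4. For integrable $f$, we have $\E\{a_\omega f\}=\E[I\{(W,Q)\le\omega\}\Pi f]$. This is the distribution function of a finite signed measure, and it is right-continuous in $\omega$. Hence
\begin{equation}\label{sep}
\E\{a_\omega f\}=0\ \text{ for $\pi$-almost all }\omega\quad\Longleftrightarrow\quad\Pi f=0.
\end{equation}
Put $H(t,\omega,b,\ell)=\E\{a_\omega S(t|V)\exp(\ell e^{b^\top X})\}$ and $\Psi(b)(t,\omega)=H(t,\omega,b,L_b(t))$. By (\ref{key}) and (\ref{sep}), under (R1) the only zero of $\Psi:B\to\HH$ is $\beta$. Implicit differentiation gives
\begin{equation}\label{grad}
\nabla\Psi=\partial_bH-(\partial_\ell H/\partial_\ell F)\,\partial_bF.
\end{equation}
At $(\beta,\Lambda_0(t))$ we have $\partial_\ell H/\partial_\ell F=\gamma$, so that $\nabla\Psi(\beta)=D$. Since $r(t,V)=1+O(t)$,
\begin{equation}\label{D0}
D(t,\omega)=\Lambda_0(t)\big[\E\{e^{\beta^\top X}\}\,\E\{a_\omega\nabla\kappa_\beta\}+O(t)\big]
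\end{equation}
uniformly in $\omega$, and the remainder is zero if $r\equiv1$. Also $\Pi\nabla\kappa_\beta=\nabla\kappa_\beta$ and $\Lambda_0(t)>0$ for $t>0$. Thus $v^\top D=0$ in $\HH$ implies $v^\top\nabla\kappa_\beta=0$. In particular, $\langle D,D\rangle$ is nonsingular under (R2).

\head{Lemma 2.} Assume (\ref{msm}), Assumptions 1--4 and $d_a+d_\lambda d_G=o_P(1)$, and put $u_n=n^{-1/2}+d_\lambda d_G$. With probability tending to one, $\hat L_b(t)$ and $\hat\Psi(b)(t,\omega)$ are smooth in $b$, with first and second derivatives bounded by a constant. Moreover,
\begin{gather}
\sup_{t,b}|\hat L_b(t)-L_b(t)|=O_P(u_n),\label{l1}\\
\sup_b\big\{\|\hat\Psi(b)-\Psi(b)\|+\|\nabla\hat\Psi(b)-\nabla\Psi(b)\|\big\}=O_P(u_n+d_a),\label{l2}\\
\|\hat\Psi(\beta)-\Pn\psi\|=O_P(\rho_n+n^{-1/2}d_n+n^{-1}).\label{l3}
\end{gather}

\prf{Proof.}
We bound the contribution of each fold conditionally on its training sample. Expectations below therefore hold the estimated functions fixed.

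{\it Step 1: censoring.} Omitting the argument $V$, we have $\E\{dN-Y\hat\lambda\,ds\mid V\}=SG(\lambda-\hat\lambda)ds$ and $d(S/\hat S)=(S/\hat S)(\hat\lambda-\lambda)ds$. It follows that
\[
\E\{\hat A(t)\mid V\}-S(t)=\hat S(t)\int_0^t\Big(\frac G{\hat G}-1\Big)\frac S{\hat S}(\hat\lambda-\lambda)\,ds.
\]
Comparing the terms of (\ref{A}) also gives
\[
\sup_t|\hat A(t)-A(t)|\le K\int_0^\tau|\hat\lambda-\lambda|\,ds+K\int_0^\tau|\hat G-G|\,(ds+dN).
\]
The process $N$ has bounded intensity and at most one jump. By the Cauchy--Schwarz inequality,
\begin{equation}\label{dr}
\E\sup_t\big|\E\{\hat A(t)\mid V\}-S(t|V)\big|\le Kd_\lambda d_G,\qquad\E\sup_t|\hat A(t)-A(t)|^2\le K(d_\lambda^2+d_G^2).
\end{equation}

{\it Step 2: uniform convergence.} Let $J=[-K_1,K_1]$, where $K_1>1+\sup_{t,b}L_b(t)$. Let $\partial$ denote the identity or a first partial derivative in $(b,\ell)$. We claim that, with suprema over $b\in B$ and $\ell\in J$,
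\begin{equation}\label{unif}
\sup_{t,b,\ell}|\partial\hat F-\partial F|=O_P(u_n),\qquad\Big\|\sup_{b,\ell}|\partial\hat H-\partial H|\Big\|=O_P(u_n+d_a).
\end{equation}
We use the following maximal inequality \cite[Theorem 2.14.1]{vdvw}. If a uniformly bounded measurable class has polynomial $L^2$ covering numbers, uniformly over probability measures, then $\E\sup_f|\Pn f-\E f|^2\le K/n$, where $K$ depends only on these bounds. The covering property is preserved by sums and products of bounded classes. It holds for classes that are Lipschitz in a bounded Euclidean parameter. It also holds for bounded classes that are monotone in $t$, because their subgraphs are nested and so form a VC class \cite[Theorem 2.6.7]{vdvw}.

By (\ref{A}), $\hat A(t)$ is built by sums and products from three bounded monotone processes. So the centered part of $\partial\hat F$ is uniformly $O_P(n^{-1/2})$. For $\partial\hat H$, apply the inequality in $(b,\ell)$ at each $(t,\omega)$ and integrate. By (\ref{dr}), the bias of $\partial\hat F$ is at most $Kd_\lambda d_G$. Since $\E\{a_\omega\hat\mu(t,Q)\}=0$, the bias of $\partial\hat H$ is at most $K(d_\lambda d_G+\E|\hat a_\omega-a_\omega|)$. This proves (\ref{unif}).

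On $[0,\tau]\times B\times J$ we have $\partial_\ell F\ge c_1$ for some $c_1>0$. By (\ref{unif}), with probability tending to one, $\partial_\ell\hat F\ge c_1/2$ and $|\hat F-F|<c_1/2$ on this set. On that event, $\hat F(t,b,\cdot)=1$ has exactly one root in $J$. This root is interior to $J$, equals $\hat L_b(t)$, and lies within $K\sup|\hat F-F|$ of $L_b(t)$. This gives (\ref{l1}). The derivatives of $\hat F$ and $\hat H$ up to order two are bounded on $B\times J$, so the implicit function theorem gives the stated smoothness. Formula (\ref{grad}), its sample version, (\ref{unif}) and (\ref{l1}) give (\ref{l2}).

{\it Step 3: expansion at $\beta$.} Put $\hat R(t)=\hat A(t)\exp\{\Lambda_0(t)e^{\beta^\top X}\}$. The mean value theorem in $\ell$, applied to $\hat F$ and to $\hat H$, yields
\[
\hat\Psi(\beta)=\Pn\{\hat a_\omega(\hat R-\hat\mu)\}-\gamma^*\,\Pn(\hat R-1).
\]
Here $\gamma^*$ is a ratio $\partial_\ell\hat H/\partial_\ell\hat F$ whose terms are evaluated at points between $\Lambda_0(t)$ and $\hat L_\beta(t)$. By Step 2, $\|\gamma^*-\gamma\|=O_P(u_n+d_a)$ and $\sup_t|\Pn\hat R(t)-1|=O_P(u_n)$. Hence, with $\psi^\circ=\hat a_\omega(\hat R-\hat\mu)-\gamma(\hat R-1)$,
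\[
\|\hat\Psi(\beta)-\Pn\psi^\circ\|=O_P\{u_n(u_n+d_a)\}.
\]
Using $\E\{R\mid W,Q\}=\mu$, $\E R=1$ and $\E\{a_\omega\mid Q\}=0$, we find
\[
\E\psi^\circ=\E\{(\hat a_\omega-\gamma)(\hat R-R)\}+\E\{(\hat a_\omega-a_\omega)(\mu-\hat\mu)\}.
\]
By (\ref{dr}), $\|\E\psi^\circ\|\le K\rho_n$ and $\E\|\psi^\circ-\psi\|^2\le Kd_n^2$. Chebyshev's inequality then gives $\|\Pn(\psi^\circ-\psi)\|=O_P(\rho_n+n^{-1/2}d_n)$. Since all four errors are bounded, (\ref{l3}) follows.\fin

\prf{Proof of Theorem 3.}
(a) The function $\|\Psi(\cdot)\|$ is continuous on the compact set $B$ and vanishes only at $\beta$. So (\ref{l2}) implies that $\tilde\beta\to\beta$ in probability. By (\ref{l1}), $\sup_t|\tilde\Lambda(t)-\Lambda_0(t)|\le K|\tilde\beta-\beta|+O_P(u_n)$.

(b) By Lemma 2 and part (a),
\[
\|\hat\Psi(\tilde\beta)-\hat\Psi(\beta)-D^\top(\tilde\beta-\beta)\|=o_P(|\tilde\beta-\beta|).
\]
Since $\langle D,D\rangle$ is nonsingular and $\|\hat\Psi(\tilde\beta)\|\le\|\hat\Psi(\beta)\|$, we get $|\tilde\beta-\beta|=O_P(\|\hat\Psi(\beta)\|)$. This is $O_P(n^{-1/2}+\rho_n)$, by (\ref{l3}) and $\E\|\Pn\psi\|^2\le K/n$. The rate for $\tilde\Lambda$ follows from the last inequality in part (a).

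(c) Expand $\hat\Psi(\beta)$ around $\tilde\beta$. By (\ref{l3}), part (b) and the bound on the second derivatives,
\begin{equation}\label{lin}
\hat\Psi(\tilde\beta)=\Pn\psi+\hat D^\top(\tilde\beta-\beta)+O_P(n^{-1/2}\delta_n)\quad\text{in }\HH.
\end{equation}
By (\ref{l2}), (\ref{unif}) and part (b), both $\|\hat D-D\|$ and $\|\hat\gamma-\gamma\|$ are $O_P(\delta_n)$. Together with $\E\|\psi^\circ-\psi\|^2\le Kd_n^2$, this gives $\Pn\|\hat\psi-\psi\|^2=O_P(\delta_n^2)$. The sample covariance operator of the bounded element $\psi$ is within $O_P(n^{-1/2})$ of $\Omega$ in Hilbert--Schmidt norm. Therefore
\begin{equation}\label{op}
\|\hat D-D\|+\|\hat\Omega-\Omega\|_{\rm op}=O_P(\delta_n).
\end{equation}
With probability tending to one, $\tilde\beta$ is interior to $B$, and so $\langle\hat D,\hat\Psi(\tilde\beta)\rangle=0$. By (\ref{lin}),
\[
\sqrt n\,(\tilde\beta-\beta)=-\langle D,D\rangle^{-1}\sqrt n\,\Pn\langle D,\psi\rangle+o_P(1).
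\]
The central limit theorem and (\ref{op}) complete the proof.\fin

\prf{Proof of Theorem 4.}
A smooth submodel is a path in the model, indexed by $\sigma$ near zero, along which the likelihood ratio of $V$, the hazard $\lambda(t|V)$, $\beta$ and $\lambda_0$ have the expansions
\[
1+\sigma k(V),\qquad\lambda+\sigma h(t,V),\qquad\beta+\sigma v,\qquad\lambda_0+\sigma g'(t).
\]
Here $k$, $h$ and $g'$ are bounded, $g(0)=0$, and the remainders are uniformly $O(\sigma^2)$. With $G$ fixed, the likelihood ratio of one observation is $1+\sigma\xi+O(\sigma^2)$ uniformly, where
\begin{equation}\label{xi}
\xi=k(V)+\int_0^\tau\frac{h(t,V)}{\lambda(t|V)}\,dM(t).
\end{equation}
The path is thus differentiable in quadratic mean with score $\xi$.

Let ${\cal S}$ be the space of all variables (\ref{xi}) with square-integrable $k$ and $h$ and $\E k=0$. By Assumption 4, $\E\xi^2$ is bounded above and below by positive multiples of $\E k^2+\E\int h^2dt$, so ${\cal S}$ is a Hilbert space. Letting $G$ vary only adds censoring scores. These are orthogonal to ${\cal S}$ because $T\indep C\mid V$, and they do not affect what follows.

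We have $R(t)=r(t,V)\{1-\int_0^tdM/(SG)\}$, so each $\psi(t,\omega)$ belongs to ${\cal S}$. Define the bounded operator ${\cal T}:\HH\to{\cal S}$ by ${\cal T}f=\langle f,\psi\rangle$. Then ${\cal T}^*\xi=\E\{\psi\xi\}$ and $\Omega={\cal T}^*{\cal T}$. The martingale covariance formula gives $\E\{R(t)\xi\mid V\}=r(k-\int_0^th\,ds)$. Hence
\begin{equation}\label{adj}
{\cal T}^*\xi=\E\{(a_\omega-\gamma)\eta_\xi\}-\gamma\,\E\{\mu k\},\qquad\eta_\xi(t)=\E\Big\{(r-\mu)k-r\int_0^th\,ds\Bigm|W,Q\Big\}.
\end{equation}
The functions $r,\mu,m_0,m_1$ are bounded and uniformly Lipschitz in $t$, and $\mu$ and $m_0$ are bounded away from zero. In particular, $\eta_\xi(0)=0$, and $\xi\mapsto\partial_t\eta_\xi$ is a bounded map from ${\cal S}$ to $L^2(dt\times\Prob)$.

{\it Step 1: an identity satisfied by all scores.} Along a smooth submodel, differentiate the identities $\E\{r\mid W,Q\}=\mu(t,Q)$ and $\E\mu=1$. Writing $j(t,Q)$ for the derivative of $\mu$, we obtain
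\begin{equation}\label{con}
\eta_\xi+gm_0+\Lambda_0v^\top m_1=j,\qquad\E\{j+\mu k\}=0.
\end{equation}
Insert this in (\ref{adj}). Since $\E\{(a_\omega-\gamma)m_0\}=0$ and $\E\{a_\omega j\}=0$,
\begin{equation}\label{sc}
{\cal T}^*\xi=-v^\top D.
\end{equation}

{\it Step 2: construction of submodels.} Choose any $v\in\mathbb R^p$ and bounded $k,h$ with $\E k=0$. Choose also functions $g(t)$ and $j(t,Q)$ which vanish at $t=0$ and are uniformly Lipschitz in $t$. We do not assume (\ref{con}). Let $\E_\sigma$ refer to the law of $V$ with likelihood ratio $1+\sigma k$, and put
\begin{gather*}
\beta_\sigma=\beta+\sigma v,\qquad\Lambda_\sigma=\Lambda_0+\sigma g,\qquad\mu_\sigma=\frac{\mu+\sigma j}{\E_\sigma\{\mu+\sigma j\}},\qquad S_\sigma^\circ=S(t|V)e^{-\sigma\int_0^th\,ds},\\
S_\sigma(t|V)=\frac{S_\sigma^\circ\,\mu_\sigma}{\E_\sigma[S_\sigma^\circ\exp\{\Lambda_\sigma(t)e^{\beta_\sigma^\top X}\}\mid W,Q]}.
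\end{gather*}
By construction, $S_\sigma(0|V)=1$ and (\ref{mom}) holds exactly at $(\beta_\sigma,\Lambda_\sigma)$. The hazard of $S_\sigma$ is $\lambda+\sigma(h+\partial_t\varphi)+O(\sigma^2)$ uniformly, where
\[
\varphi=\frac{\eta_\xi+gm_0+\Lambda_0v^\top m_1-j}{\mu}+\E\{j+\mu k\}
\]
and $\xi$ is given by (\ref{xi}). Expression (\ref{cf}) changes by $O(\sigma)$, so Lemma 1 shows that the path stays in the model for small $|\sigma|$. Its score is
\begin{equation}\label{s}
\xi+\int_0^\tau\frac{\partial_t\varphi}{\lambda(t|V)}\,dM(t).
\end{equation}
This score is linear in $(k,h,v,g',\partial_tj)$ and continuous for the $L^2$ norms.

{\it Step 3: the nuisance tangent space is $\ker{\cal T}^*$.} By (\ref{sc}), the scores with $v=0$ lie in $\ker{\cal T}^*$. Conversely, let $\xi\in{\cal S}$ satisfy ${\cal T}^*\xi=0$, and put
\[
g=-\frac{\E\eta_\xi+\E\{\mu k\}}{\E m_0}.
\]
By (\ref{adj}) and the definition of $\gamma$, we have $\E\{a_\omega(\eta_\xi+gm_0)\}=0$ for almost all $(t,\omega)$. By (\ref{sep}) and continuity in $t$, $j:=\eta_\xi+gm_0$ is a function of $(t,Q)$ only. Moreover $\E\{j+\mu k\}=0$. So $\varphi=0$ when $v=0$, and (\ref{s}) equals $\xi$.

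These functions $g$ and $j$ vanish at zero and are absolutely continuous in $t$, with square-integrable derivatives. Approximate $(k,h,g',\partial_tj)$ in $L^2$ by bounded functions, keeping $\E k=0$. Step 2 then gives nuisance scores converging to $\xi$.

{\it Step 4: the information.} By Step 2, every direction $v$ is realized by a submodel. Take one score for each coordinate direction and project it on $(\ker{\cal T}^*)^\perp$. By Step 3, the resulting vector $s^*$ is the efficient score, and ${\cal I}=\E\{s^*s^{*\top}\}$. By (\ref{sc}), ${\cal T}^*s^*=-D$.

Put $f_\varepsilon=(\Omega+\varepsilon)^{-1}D$. By the spectral theorem, ${\cal TT}^*({\cal TT}^*+\varepsilon)^{-1}$ converges strongly to the projection on $(\ker{\cal T}^*)^\perp$ as $\varepsilon\downarrow0$. Therefore
\begin{equation}\label{tik}
\begin{gathered}
{\cal T}f_\varepsilon=-{\cal TT}^*({\cal TT}^*+\varepsilon)^{-1}s^*\longrightarrow-s^*\quad\text{in }L^2,\\
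\langle f_\varepsilon,D\rangle=-\E\{({\cal T}f_\varepsilon)s^{*\top}\}\longrightarrow{\cal I}.
\end{gathered}
\end{equation}
Also, $v^\top s^*=0$ if and only if $v^\top D=0$. Hence (R2) makes ${\cal I}$ nonsingular. If (R2) fails, choose $v\ne0$ with $v^\top\nabla\kappa_\beta=0$, and consider the unconfounded law $S(t|V)=\exp(-te^{\beta^\top X})$. It has $r\equiv1$, so (\ref{D0}) gives $v^\top D=0$, and ${\cal I}$ is singular. This proves (a).

{\it Step 5: the bound is attained.} Both $(\Omega+\varepsilon)^{-1}$ and $(\hat\Omega+\varepsilon)^{-1}$ have norm at most $1/\varepsilon$. The resolvent identity and (\ref{op}) give
\[
\|\hat f\|=O_P(1/\varepsilon_n),\qquad\|\hat f-f_{\varepsilon_n}\|=O_P(\delta_n/\varepsilon_n^2)=o_P(1).
\]
With (\ref{op}) and (\ref{tik}), this shows that $\hat{\cal I}\to{\cal I}$ in probability. Substitute (\ref{lin}) in the definition of $\hat\beta$. The terms in $\tilde\beta-\beta$ cancel, leaving
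\[
\sqrt n\,(\hat\beta-\beta)=-\hat{\cal I}^{-1}\langle\hat f,\sqrt n\,\Pn\psi\rangle+O_P(\delta_n/\varepsilon_n)=-\hat{\cal I}^{-1}\sqrt n\,\Pn{\cal T}f_{\varepsilon_n}+o_P(1).
\]
The function $f_{\varepsilon_n}$ is deterministic. The variable ${\cal T}f_{\varepsilon_n}+s^*$ has mean zero, and its variance tends to zero by (\ref{tik}). Hence
\[
\sqrt n\,(\hat\beta-\beta)={\cal I}^{-1}\sqrt n\,\Pn s^*+o_P(1),
\]
which gives the normal limit. An estimator that is asymptotically linear with the efficient influence function is regular \cite[Lemma 25.23]{vdv}. By the convolution theorem \cite[Theorem 25.20]{vdv}, the limit law of any regular estimator has covariance at least ${\cal I}^{-1}$.\fin

\end{document}
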